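\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\ee}{\mathbb{E}}
\newcommand{\pp}{\mathbb{P}}
\newcommand{\rr}{\mathbb{R}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\fhat}{\widehat{f}}
\newcommand{\fstar}{f^\star}
\newcommand{\err}{\mathrm{Err}}
\newcommand{\Bin}{\mathrm{Bin}}
\newcommand{\norm}[1]{\left\|#1\right\|}

\title{A Short Proof that Empirical Risk Minimization\\ Learns from Smoothed Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

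\begin{document}
\maketitle

\begin{abstract}
Block, Rakhlin, and Shetty bounded the cumulative error of Empirical Risk Minimization (ERM) on smooth, well-specified data in terms of the Wills functional of the function class. We give a short, self-contained proof of their theorem. One nonnegative martingale, averaged against a Gaussian, replaces both their norm comparison and their symmetrization of the noise, and one pointwise inequality replaces their decoupling argument. The resulting bound is also sharper by logarithmic factors. For smoothness $\sigma$ and horizon $T$, it implies the original inequality, constants included, at all noise levels up to order $\log^5(T)/\sigma$. The original statement is known to understate the effect of noise, and we show that it fails at noise levels of order $\log^7(T)/\sigma$. We prove the corrected statement at every noise level.
\end{abstract}

\section{Introduction}\label{sec:intro}

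The most direct way to predict a sequence of responses is to fit the past by least squares and apply the fit to the next covariate. This rule, Empirical Risk Minimization (ERM), is well understood for independent and identically distributed (iid) data. Against adversarial covariates, no rule can learn even the class of thresholds \citep{littlestone}. \emph{Smoothed online learning} \citep{rst,hrs,bdgr} lies between these cases: the adversary may adapt to the history, but must draw each covariate from a density bounded by $1/\sigma$ relative to a fixed measure $\mu$.

\citet{brs} proved that ERM, which needs no knowledge of $\mu$, succeeds in this model when the responses are well-specified. For a class $\cF$ with values in $[-1,1]$ and $\nu^2$-subGaussian noise, their Theorem~1 states that the cumulative squared error satisfies
\begin{equation}\label{eq:brs}
\ee[\err_T]\le \frac{20\log^3(T)}{\sigma}\sqrt{T(1+\nu)\left(1+\log\ee_\mu\left[W_{2T\log(T)/\sigma}(256\cdot\cF)\right]\right)},
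\end{equation}
where $W$ is the Wills functional. \citet{chenyu} found that the dependence on $\nu$ must be increased, and repaired the argument accordingly.

That argument has three parts. A combinatorial lemma on bounded sequences reduces the error on new covariates to the error under past covariate distributions. A norm comparison, proved by symmetrization on trees, coupling, and a contraction theorem for the Wills functional, reduces this to the error on past covariates. A second symmetrization and a second coupling bound the latter.

We show that the last two parts follow together from one observation. The Wills functional is the integral of the upper envelope of a family of Gaussian densities $\varphi_f$ on $\rr^m$. Hence, if $M(y)\ge0$ is random and has mean one for each fixed $y\in\rr^m$, then
\begin{equation}\label{eq:idea}
\ee\left[\sup_{f\in\cF}\int M(y)\varphi_f(y)\,dy\right]\le\int\ee[M(y)]\sup_{f\in\cF}\varphi_f(y)\,dy=W_m(\cF).
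\end{equation}
We write down a product $M(y)$ of sines and cosines whose Gaussian averages can be computed exactly and control the error of ERM. Our contributions are as follows.
\begin{enumerate}
\item In Theorem~\ref{thm:main}, we bound the error of ERM under the hypotheses of \citet{brs}. The whole proof is in Appendices~\ref{app:main} and~\ref{app:offset}, and uses only textbook probability. Corollary~\ref{cor:brs} recovers \eqref{eq:brs} and its corrected form.
\item In Theorem~\ref{thm:offset}, we use \eqref{eq:idea} to control the noise and compare norms in a single step. This is the main simplification.
\item In Theorem~\ref{thm:lower}, we show that the range of $\nu$ in which we recover the uncorrected inequality \eqref{eq:brs} is the largest possible, up to a factor of order $\log^2(T)$.
\end{enumerate}

\section{Notation and Preliminaries}\label{sec:prelims}

We recall the model of \citet{brs} and record the two identities on which the proof relies.

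\subsection{Problem Formulation and Smoothness}

Let $(X_t,Y_t)_{t\in[T]}$ take values in $\cX\times\rr$ and be adapted to a filtration $(\cH_t)_{t\ge0}$. Let $\mu$ be a probability measure on $\cX$, and let $0<\sigma\le1$.

\begin{definition}
The covariates are \emph{$\sigma$-smooth} with respect to $\mu$ if, for each $t$, the law of $X_t$ given $\cH_{t-1}$ has a density $p_t\le1/\sigma$ relative to $\mu$.
\end{definition}

\begin{definition}
The data are \emph{well-specified} for $\cF$ if $Y_t=\fstar(X_t)+\eta_t$, where $\fstar\in\cF$ is $\cH_0$-measurable and $\ee[\eta_t\mid\cH_{t-1},X_t]=0$. They are \emph{$\nu^2$-subGaussian} if also $\ee[e^{\lambda\eta_t}\mid\cH_{t-1}]\le e^{\lambda^2\nu^2/2}$ for all $\lambda\in\rr$.
\end{definition}

An ERM is any $\cH_{t-1}$-measurable choice of minimizer $\fhat_t$ below, and $\err_T$ is its cumulative error:
\[
\fhat_t\in\operatorname*{argmin}_{f\in\cF}\sum_{s<t}(f(X_s)-Y_s)^2,
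\qquad
\err_T=\sum_{t=1}^T\big(\fhat_t(X_t)-\fstar(X_t)\big)^2.
\]
As is customary, we assume that regular conditional laws exist and that suprema over function classes are measurable.

\subsection{Complexity of a Function Class}

\begin{definition}
Given $Z_1,\dots,Z_m\in\cX$ and a standard Gaussian vector $\xi\in\rr^m$, the \emph{Wills functional} of $\cF$ is
\[
W_m(\cF)=\ee_\xi\exp\left(\sup_{f\in\cF}\sum_{i=1}^m\Big(\xi_if(Z_i)-\tfrac12f(Z_i)^2\Big)\right).
\]
\end{definition}

For $\kappa>0$, let $\varphi_f$ be the Gaussian density on $\rr^m$ with mean $(f(Z_i))_{i\in[m]}$ and covariance $\kappa^{-2}I$. Completing the square and substituting $\xi=\kappa y$ gives the familiar formula \citep{vitale,mourtada}
\begin{equation}\label{eq:envelope}
W_m(\kappa\cF)=\int_{\rr^m}\sup_{f\in\cF}\varphi_f(y)\,dy.
\end{equation}
In particular, $1\le W_m(\kappa\cF)\le|\cF|$, and subtracting a fixed function from every member of $\cF$ does not change $W_m(\kappa\cF)$.

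\subsection{Additional Prerequisites}

We use ordinary rejection sampling. If $p\le1/\sigma$ is a density and $(Z,U)\sim\mu\otimes\mathrm{Unif}[0,1]$, then
\begin{equation}\label{eq:reject}
\pp\big(Z\in A,\ U\le\sigma p(Z)\big)=\sigma\int_Ap\,d\mu.
\end{equation}
So the test $U\le\sigma p(Z)$ accepts with probability $\sigma$, and an accepted point has density $p$.

\paragraph{Notation.} We write $[T]=\{1,\dots,T\}$ and $\norm{g}_p^2=\int g^2p\,d\mu$. The symbol $\ee_\mu$ averages over iid $Z_i\sim\mu$. Logarithms are natural.

\section{Main Results}\label{sec:results}

We prove the theorem in the following form.

\begin{theorem}\label{thm:main}
Let $\cF$ be a class of functions $\cX\to[-1,1]$. Suppose that the data are $\sigma$-smooth with respect to $\mu$, well-specified, and $\nu^2$-subGaussian. Then for every integer $m\ge4T/\sigma$ and every $\kappa\ge1$, any ERM satisfies
\[
\ee[\err_T]\le40\left(1+3\nu\sqrt{\log T}\right)\sqrt{\frac T\sigma\Big(1+\log\ee_\mu[W_m(\kappa\cF)]\Big)}.
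\]
\end{theorem}

The comparison with \eqref{eq:brs} is arithmetic and is carried out in Appendix~\ref{app:cor}. We exclude $T=1$, where the right side of \eqref{eq:brs} is zero.

\begin{corollary}\label{cor:brs}
In the setting of Theorem~\ref{thm:main}, let $T\ge2$, and round $2T\log(T)/\sigma$ to an integer in either direction.
\begin{enumerate}
\item[(a)] If $\nu\le\max\{20,\log T\}^5/(40\sigma)$, then \eqref{eq:brs} holds exactly as written.
\item[(b)] For every $\nu\ge0$, \eqref{eq:brs} holds with $1+\nu^2$ in place of $1+\nu$, even if the leading factor $1/\sigma$ is reduced to $1/\sqrt\sigma$.
\end{enumerate}
\end{corollary}

A restriction on $\nu$ in part (a) is unavoidable, because \eqref{eq:brs} is false for large $\nu$ (Section~\ref{sec:lower}). The work in proving Theorem~\ref{thm:main} lies in the next result.

\begin{theorem}\label{thm:offset}
Let $\cG$ be a class of functions $\cX\to[-1,1]$, and let $X_1,\dots,X_n$ be $\sigma$-smooth with respect to $\mu$. Let $\zeta_t\in[-1,1]$ be $\cH_t$-measurable, with $\ee[\zeta_t\mid\cH_{t-1},X_t]=0$. Then for every integer $m\ge4n/\sigma$ and every $\kappa\ge1$,
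\begin{equation}\label{eq:offset}
\ee\left[\sup_{g\in\cG}\sum_{t=1}^n\Big(\tfrac13\norm{g}_{p_t}^2+\zeta_tg(X_t)-g(X_t)^2\Big)\right]\le1+8\log\ee_\mu[W_m(\kappa\cG)].
\end{equation}
\end{theorem}

Setting $\zeta_t=0$ gives a norm comparison of the kind in \citet[Theorem~2]{brs}. Dropping the first summand gives an offset bound of the kind behind their Lemma~4. Least squares needs only the sum of the three terms, so we never separate them.

\section{Analysis Techniques}\label{sec:analysis}

This section explains the two proofs, which appear in full in Appendices~\ref{app:main} and~\ref{app:offset}. The table shows what becomes of each part of the earlier argument.

\begin{center}\small
\begin{tabular}{@{}p{0.17\textwidth}p{0.46\textwidth}p{0.29\textwidth}@{}}
\toprule
Task & \citet{brs} & This paper\\
\midrule
Decoupling & Counting surprises by reduction to an extremal sequence & The pointwise bound \eqref{eq:pointwise}\\[3pt]
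Norm comparison & Tree of probabilities, coupling on trees, passage from signs to Gaussians, monotonicity and contraction of $W$ & Rejection sampling and one martingale\\[3pt]
Noise & Symmetrization, truncation, passage to Gaussians, coupling, monotonicity of $W$ & Truncation, and one more term in the same martingale\\
\bottomrule
\end{tabular}
\end{center}

\subsection{Proof Sketch of Theorem \ref{thm:main}}

\paragraph{Decoupling.} ERM is trained under $p_1,\dots,p_{t-1}$ and tested under $p_t$. Let $S_t=p_1+\dots+p_t$. For every $L>0$,
\begin{equation}\label{eq:pointwise}
p_t\le p_t\,\ind[S_t\le L]+\frac{S_t}{\sigma L},
\end{equation}
since the last term exceeds $1/\sigma$ wherever $S_t>L$. At each point of $\cX$, the first term on the right sums over $t$ to at most $L$. Optimizing $L$ gives the following.

\begin{lemma}\label{lem:decoupling}
If the covariates are $\sigma$-smooth and each $h_t:\cX\to[0,1]$ is $\cH_{t-1}$-measurable, then
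\[
\ee\sum_{t=1}^Th_t(X_t)\le2\sqrt{\frac1\sigma\sum_{t=1}^T\ee\int h_tS_t\,d\mu}.
\]
\end{lemma}

\paragraph{Optimality of ERM.} Take $g$ proportional to $\fhat_t-\fstar$ and $\zeta_s$ proportional to the truncated noise. Because $\fhat_t$ fits the past at least as well as $\fstar$, the last two summands in \eqref{eq:offset} have a nonnegative total over $s<t$, up to a small truncation error. Theorem~\ref{thm:offset} therefore bounds $\ee\int g^2S_{t-1}\,d\mu$, which is what Lemma~\ref{lem:decoupling} requires.

\subsection{Proof Sketch of Theorem \ref{thm:offset}}

In each round we draw two points with density $p_t$ by rejection from one iid stream $Z_1,Z_2,\dots$. A coin decides which is the covariate $Z_{I_t}$ and which is an unused copy $Z_{J_t}$. Conditionally on the stream, we apply \eqref{eq:idea} to a product $M(y)$ of factors
\[
1+c\left(\cos y_{I_t}-\cos y_{J_t}+\zeta_t\sin y_{I_t}\right),
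\]
where $c$ is a small constant. The coin and the centered noise give each factor conditional mean one.

There are three reasons to use sine and cosine. They are bounded, so $M(y)\ge0$ on all of $\rr^m$. Gaussian convolution only multiplies them by a constant, so integrating against $\varphi_g$ replaces $y_i$ by $g(Z_i)$ and rescales $c$. Finally, $\cos u-\cos v+z\sin u$ is close to $\frac12v^2+zu-\frac12u^2$ for small $u$ and $v$, which has the shape of the summand in \eqref{eq:offset}. The cosine thus supplies the squares for which a contraction theorem was previously needed.

\section{Lower Bound for ERM}\label{sec:lower}

The next result is not used in the upper bound. It explains the restriction in Corollary~\ref{cor:brs}(a). \citet{chenyu} prove a lower bound of the same order on the regret of every learner. We give a direct version for $\err_T$ with a finite class, so that it can be compared with \eqref{eq:brs}.

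\begin{theorem}\label{thm:lower}
Let $\sigma\le1/2$ and $1\le\nu\le\sqrt{\sigma T}$. There are a class of at most $T+1$ binary functions and $\sigma$-smooth, well-specified data with $\mathcal N(0,\nu^2)$ noise on which every ERM satisfies
\[
\ee[\err_T]\ge\frac1{30}\left(\nu\sqrt{T/\sigma}-4\right).
\]
\end{theorem}

The construction, in Appendix~\ref{app:lower}, sweeps across a class of thresholds as in \citet[Theorem~3]{brs}, pausing at each site for about $\nu^2$ visits. For this class $W_m\le T+1$, so the right side of \eqref{eq:brs} is $O(\sigma^{-1}\log^{7/2}(T)\sqrt{\nu T})$. Hence, for a universal constant $C$, \eqref{eq:brs} fails whenever $\sigma\le1/2$ and $C\log^7(T)/\sigma\le\nu\le\sqrt{\sigma T}$.

\section{Related Work}

\paragraph{Smoothed Online Learning.} The model originates with \citet{rst}. Embedding smooth data in a larger iid sample is due to \citet{hrs} and \citet{bdgr}, and our sampling scheme is a variant of their coupling. The theorem reproved here is due to \citet{brs}, as are the use of the Wills functional in this setting and the plan of first bounding the error under past distributions. We claim no novelty for the powers of $\sigma$ and $\nu$. \citet{chenyu} quote the rate $\widetilde O(\sqrt{dT/\sigma})$ for VC dimension $d$ from the proceedings version of \citet{brs}, and obtain the correct dependence on $\nu$ by modifying the original proof. For adversarial responses and unknown $\mu$, other algorithms are analyzed by \citet{blanchard}, \citet{chenyu}, and \citet{vbrs}.

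\paragraph{Decoupling.} Splitting according to the size of $S_t$ is the burn-in step of \citet{xie}, who follow it with Cauchy--Schwarz and a logarithmic potential. \citet{vbrs} use that argument to sharpen the decoupling of \citet{brs}. Since we need the same power of $h_t$ on both sides, the burn-in step with a larger threshold suffices. \citet{chenyu} have a related bound for predictable sets whose leading term also avoids the potential's logarithm.

\paragraph{Norm Comparisons and Mixtures.} Offset processes for square loss come from \citet{lrs}. Exchanging a point with a copy is classical, and was adapted to constrained adversaries by \citet{rst}. For smooth data, \citet{vbrs} extend the norm comparison of \citet{brs} to convex hulls of VC classes, and \citet{chenyu} treat classes of sets by covering and coupling. We know of no earlier proof of the general Wills functional bound that avoids the two symmetrization arguments of \citet{brs}.

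Formula \eqref{eq:envelope} identifies $W_m$ with the integral of \citet{shtarkov} for a Gaussian model, a viewpoint developed by \citet{mourtada}. Integrating a family of martingales is the method of mixtures \citep{dkl}. Mixing measures that depend on a double sample are familiar in PAC-Bayesian analysis \citep{catoni,gsz}, and \citet{gm} bound excess risk for iid data by a Shtarkov integral built from the loss. To our knowledge, the new ingredient here is the trigonometric martingale that connects these ideas to \eqref{eq:offset}.

\appendix

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

We prove Lemma~\ref{lem:decoupling} and combine it with Theorem~\ref{thm:offset}, whose proof is in Appendix~\ref{app:offset}.

\subsection{Proof of Lemma \ref{lem:decoupling}}

At each point of $\cX$, the sum $\sum_tp_t\ind[S_t\le L]$ is either zero or the last partial sum $S_t$ not exceeding $L$. Multiplying \eqref{eq:pointwise} by $h_t\in[0,1]$, integrating, and summing gives
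\[
\ee\sum_{t=1}^Th_t(X_t)=\sum_{t=1}^T\ee\int h_tp_t\,d\mu\le L+\frac1{\sigma L}\sum_{t=1}^T\ee\int h_tS_t\,d\mu.
\]
Take the infimum over $L>0$. \qed

\subsection{Concluding the Proof}

Since $\err_1\le4$, assume $T\ge2$. Condition on $\cH_0$, so that $\fstar$ is fixed, and put
\[
w=\log\ee_\mu[W_m(\kappa\cF)],\qquad\tau=\nu\sqrt{2\log T},\qquad B=2+4\tau.
\]
Let $\bar\eta_s$ be $\eta_s$ clipped to $[-\tau,\tau]$, and let $\tilde\eta_s=\bar\eta_s-\ee[\bar\eta_s\mid\cH_{s-1},X_s]$. Since $\eta_s$ is conditionally centered and $\pp(|\eta_s|>u)\le2e^{-u^2/(2\nu^2)}$,
\begin{equation}\label{eq:clip}
\ee|\eta_s-\tilde\eta_s|\le2\,\ee|\eta_s-\bar\eta_s|\le4\int_0^\infty e^{-(\tau^2+u^2)/(2\nu^2)}\,du\le\frac{6\nu}T.
\end{equation}
(If $\nu=0$, the left side is zero.) The variables $\zeta_s=2\tilde\eta_s/B$ and the class $\cG=(\cF-\fstar)/B$ satisfy the hypotheses of Theorem~\ref{thm:offset}, and $W_m(\kappa B\cG)=W_m(\kappa\cF)$ by \eqref{eq:envelope}.

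Let $g_t=(\fhat_t-\fstar)/B\in\cG$. Comparing the empirical losses of $\fhat_t$ and $\fstar$, and then using $|g_t|\le2/B$, gives
\[
\sum_{s<t}g_t(X_s)^2\le\frac2B\sum_{s<t}\eta_sg_t(X_s)\le\sum_{s<t}\zeta_sg_t(X_s)+\frac4{B^2}\sum_{s<t}|\eta_s-\tilde\eta_s|.
\]
The last term has expectation at most $1$, by \eqref{eq:clip} and $B^2\ge32\tau\ge32\nu$. Theorem~\ref{thm:offset}, with $n=t-1$ and scale $\kappa B$, now yields $\frac13\ee\sum_{s<t}\norm{g_t}_{p_s}^2\le2+8w$. This also holds for $t=1$, where the sum is empty. Adding $\norm{g_t}_{p_t}^2\le1$, we obtain
\[
\ee\int g_t^2S_t\,d\mu\le7+24w\le25(1+w).
\]
Lemma~\ref{lem:decoupling} with $h_t=B^2g_t^2/4\in[0,1]$ gives
\[
\ee[\err_T]=4\,\ee\sum_{t=1}^Th_t(X_t)\le20B\sqrt{T(1+w)/\sigma},
\]
and $20B\le40(1+3\nu\sqrt{\log T})$. \qed

\section{Proof of Theorem \ref{thm:offset}}\label{app:offset}

Define
\[
D(u,v,z)=\cos u-\cos v+z\sin u,\qquad\ell(u,v,z)=\tfrac13v^2+zu-u^2.
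\]
For $u,v,z\in[-1,1]$, the Taylor bounds $\frac{11}{24}u^2\le1-\cos u\le\frac12u^2$ and $|\sin u-u|\le\frac16u^2$ give
\[
D\ge\tfrac{11}{24}v^2+zu-\tfrac23u^2,\qquad D^2\le2(\cos u-\cos v)^2+2u^2\le\tfrac12v^2+\tfrac52u^2.
\]
Since $|D|\le3$ and $\log(1+x)\ge x-x^2$ for $|x|\le\frac12$, it follows that on $[-1,1]^3$,
\begin{equation}\label{eq:taylor}
8\log(1+D/8)\ge D-D^2/8\ge\tfrac{19}{48}v^2+zu-\tfrac{47}{48}u^2\ge\ell.
\end{equation}

\paragraph{Sampling.} The claim depends only on the law of the process, which we realize as follows. Let $\cS=(Z_i,U_i)_{i\ge1}$ be an iid stream from $\mu\otimes\mathrm{Unif}[0,1]$, independent of $\cH_0$. In round $t\in[n]$:
\begin{enumerate}
\item Continue reading the stream, accepting index $i$ if $U_i\le\sigma p_t(Z_i)$, until two new indices have been accepted.
\item Toss a fresh fair coin to name one of them $I_t$ and the other $J_t$. Set $X_t=Z_{I_t}$ and $X_t'=Z_{J_t}$.
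\item With fresh randomness, draw the rest of the round, including $\zeta_t$, from its conditional law given $(\cH_{t-1},X_t)$.
\end{enumerate}
The history $\cH_t$ records only the original process, and not the stream, the coins, or the copies $X_t'$.

The unread part of the stream is always iid and independent of everything generated so far. By \eqref{eq:reject}, given the earlier rounds, $X_t$ and $X_t'$ are independent with density $p_t$. So the process has its original law. Since $X_t'$ is never used again, it still has density $p_t$ given $\cH_n$.

Let $N\le n$ be the number of rounds completed within the first $m$ indices. Each index read is accepted with conditional probability $\sigma$, and $2n\le\sigma m/2$. By Chebyshev's inequality,
\[
\pp(N<n)=\pp\big(\Bin(m,\sigma)<2n\big)\le\frac4{\sigma m}\le\frac1n.
\]
Write $\ell_t(g)=\ell(g(X_t),g(X_t'),\zeta_t)$, which is at most $1$, and let $R=\sup_{g\in\cG}\sum_{t\le N}\ell_t(g)$. The left side of \eqref{eq:offset} equals
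\begin{equation}\label{eq:ghost}
\ee\sup_{g\in\cG}\sum_{t=1}^n\ee[\ell_t(g)\mid\cH_n]\le\ee\sup_{g\in\cG}\sum_{t=1}^n\ell_t(g)\le\ee[R]+n\,\pp(N<n)\le\ee[R]+1.
\end{equation}

\paragraph{The martingale.} Let $a=e^{1/(2\kappa^2)}$, and for $y\in\rr^m$ set
\[
M(y)=\prod_{t\le N}\left(1+\frac a8D(y_{I_t},y_{J_t},\zeta_t)\right).
\]
Every factor is positive, because $a<2$ and $|D|\le3$. Fix $y$, and condition on the entire stream and on the rounds before $t$. This determines the unordered pair $\{I_t,J_t\}$, and hence whether $t\le N$. If $t\le N$, the coin gives $\cos y_{I_t}-\cos y_{J_t}$ mean zero. Given the coin as well, $\zeta_t$ has mean zero by step~3, and so does $\zeta_t\sin y_{I_t}$. Treating the factors with $t>N$ as $1$, all $n$ factors have conditional mean one. Therefore
\begin{equation}\label{eq:meanone}
\ee[M(y)\mid\cS]=1\qquad\text{for every }y\in\rr^m.
\end{equation}

\paragraph{Gaussian averaging.} Now fix an outcome of the whole process, and integrate $M$ against the density $\varphi_g$ of \eqref{eq:envelope}. Under $\varphi_g$ the coordinates $y_i$ are independent, and the Gaussian characteristic function shows that $a\cos y_i$ and $a\sin y_i$ have means $\cos g(Z_i)$ and $\sin g(Z_i)$. Different factors of $M$ involve different coordinates, so
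\[
\int M(y)\varphi_g(y)\,dy=\prod_{t\le N}\left(1+\frac18D\big(g(X_t),g(X_t'),\zeta_t\big)\right)\ge\exp\left(\frac18\sum_{t\le N}\ell_t(g)\right),
\]
where the inequality is \eqref{eq:taylor}. As $M\ge0$, this gives $e^{R/8}\le\int M(y)\sup_g\varphi_g(y)\,dy$. The envelope $\sup_g\varphi_g$ is determined by $\cS$. By Tonelli's theorem, \eqref{eq:meanone}, and \eqref{eq:envelope},
\[
\ee\big[e^{R/8}\mid\cS\big]\le\int\sup_{g\in\cG}\varphi_g(y)\,dy=W_m(\kappa\cG).
\]
Averaging over $\cS$ and applying Jensen's inequality gives $\ee[R]\le8\log\ee_\mu[W_m(\kappa\cG)]$. With \eqref{eq:ghost}, this proves the theorem. \qed

\section{Proof of Corollary \ref{cor:brs}}\label{app:cor}

For $2\le T\le e^{20}$ we have $\sqrt T\le5\log^3T$: this holds at both endpoints, and $x/2-3\log x$ is convex in $x=\log T$. In this range both claims follow from $\err_T\le4T$.

For $T>e^{20}$, the rounded value $m$ of $2T\log(T)/\sigma$ exceeds $4T/\sigma$. With $w=\log\ee_\mu[W_m(256\cF)]$, Theorem~\ref{thm:main} gives
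\[
\ee[\err_T]\le120(1+\nu)\sqrt{\log T}\,\sqrt{T(1+w)/\sigma}.
\]
Part (a) follows because its hypothesis implies $36\sigma(1+\nu)\le36+0.9\log^5T\le\log^5T$. Part (b) follows because $36(1+\nu)^2\le72(1+\nu^2)\le(1+\nu^2)\log^5T$. \qed

\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}

Set
\[
K=\left\lfloor\frac{\sqrt{T/\sigma}}\nu\right\rfloor,\qquad\delta=\frac\nu{2\sqrt{\sigma T}},\qquad r=\lfloor\nu^2\rfloor+1.
\]
The hypotheses give $2\le K\le T$, $\delta\le\frac12$, $r\ge2$, and $Kr\ge T\delta$. Let $\cX=\{0,\dots,K\}$, with $\mu(0)=\frac12$ and $\mu(k)=\frac1{2K}$ for $k\in[K]$. Let $\cF$ consist of the thresholds $x\mapsto\ind[x\ge j]$ for $j\in[K+1]$, and take $\fstar=0$. The responses are iid $\mathcal N(0,\nu^2)$, independent of the covariates.

The adversary keeps a current site $k$, initially $1$. It plays $k$ with probability $\delta$ and $0$ otherwise, and moves to $k+1$ after $r$ visits to $k$. Once site $K$ is finished, it always plays $0$. Its densities are at most $\max\{2,2K\delta\}\le1/\sigma$.

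Condition on the covariates, and consider a visit to a site $k\ge1$ that has already been visited $i\ge1$ times. Then $i\le\nu^2$, so the $i$ earlier responses at $k$ average more than $\frac12$ with probability at least $\pp(\mathcal N(0,1)>\frac12)>0.3$. No larger site has been seen, so on this event threshold $k$ has strictly smaller empirical loss than every larger threshold. Every ERM then predicts $1$ at $k$ and incurs error $1$.

The total number $V$ of visits to nonzero sites is distributed as $\min\{\Bin(T,\delta),Kr\}$. Since $r\ge2$, at least $(V-1)/2$ of them are repeat visits. A binomial variable is at least the integer part of its mean with probability at least $\frac12$ \citep{kb}, so $\pp(V\ge T\delta-1)\ge\frac12$. Hence
\[
\ee[\err_T]\ge0.3\cdot\frac12\cdot\frac{(T\delta-2)_+}2\ge\frac1{30}\left(\nu\sqrt{T/\sigma}-4\right),
\]
as claimed. \qed

\end{document}
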